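# Two certainty levels can make possibilistic graphs exponentially large

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference from a possibilistic base reduces to inference from its classical cuts. We show that translation into a possibilistic graph admits no such reduction. There are bases with two certainty levels, $n$ binary variables and $O(n)$ short clauses in which each cut has a graph with at most two parents per node. Yet every graph of the whole base, on the same variables, has a node with $\Omega(n)$ parents and $2^{\Omega(n)}$ rules in its table. This holds for min-based and product-based graphs, even if rules may use partial contexts and only the strict ranking of interpretations must be preserved. The number two is the exact threshold: two cuts with one parent per node always give a min-based graph with at most three parents per node, and three can be needed. More generally, on any fixed finite scale, the sets of levels that can be kept in a small graph may form any downward closed family containing the singletons. For our bases, restoring a bounded number of parents takes $\Theta(n)$ hidden binary variables.

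## 1 Introduction

A possibilistic base is a set of propositional formulas weighted by certainty levels. Its cuts form a nested sequence of classical theories. Stratification is usually cheap: with $L$ levels, a certainty degree is computed by about $\log_2 L$ satisfiability tests on cuts [11].

Benferhat, Dubois, Garcia and Prade [2, 3] translated bases into min-based possibilistic graphs. Their algorithm starts from an arbitrary numbering of the variables. A translation into product-based graphs followed in [4], and hybrid networks [5] replace the conditional tables by local bases to save space.

One cannot expect every base to have a small graph, since the problem contains the compilation of a classical theory into a directed constraint network [9, 10]. The natural hope is that this classical difficulty is the only one. A better numbering, or better tables, might then give a small graph whenever every cut has one. This paper refutes that hope and describes how it fails. All variables are binary.

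- For a base with two levels, cuts with one parent per node give a min-based graph with at most three parents per node. This is exact (Proposition 3 and Example 1).
- With two parents per node in each cut, every graph on the $n$ original variables may need $\Omega(n)$ parents and $2^{\Omega(n)}$ rules (Corollary 1). The plain chain rule is then optimal up to a constant in the exponent. The bound survives product-based conditioning, changes in the numerical degrees, and arbitrary tie breaking.
- Removing levels from the scale never increases the number of parents that a min-based graph needs. For a fixed scale, no other law exists: every downward closed family of sets of levels containing the singletons is the family of easy sets for some base (Proposition 9).
- For these bases, on a fixed scale, a graph with $h$ hidden variables and at most $D$ parents per node has $(h+1)(D+1)=\Omega(n)$. This is tight when $h$ or $D$ is bounded (Propositions 10 and 11).

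Exponential lower bounds are known for related translations, such as CNF into DNNF [7] and Markov logic into possibilistic logic [12]. Conflicts between variable orderings are familiar from decision diagrams [14] and from the fusion of Bayesian networks, where finding a smallest consensus is NP-hard [13]. Our construction also uses such a conflict. The particular constraint here is that the conflicting theories are cuts of one base, so each stronger theory must entail the weaker ones. We know of no earlier separation between the graph size of a base and that of its cuts.

Section 2 fixes the definitions. Sections 3 and 4 treat one and two parents per node respectively. Section 5 considers hidden variables.

## 2 Background

### 2.1 Bases, cuts and coarsenings

Fix a scale $1\ge\alpha_1>\dots>\alpha_L>0$ and write $[L]=\{1,\dots,L\}$. A base $\Sigma$ is a finite set of pairs $(\varphi,\alpha_j)$. Its distribution is

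$$\pi_\Sigma(\omega)=\min\{1-\alpha:(\varphi,\alpha)\in\Sigma,\ \omega\not\models\varphi\},\qquad \min\emptyset=1 .$$

*Cut $j$* consists of the formulas of weight at least $\alpha_j$. Its set of models is $C_j=\{\omega:\pi_\Sigma(\omega)>1-\alpha_j\}$, so $C_1\supseteq\dots\supseteq C_L$. All our bases are consistent, meaning that $C_L\neq\emptyset$.

**Definition 1:** For $J\subseteq[L]$, the *coarsening* $\Sigma[J]$ is obtained by rounding every weight down to the nearest $\alpha_j$ with $j\in J$. A formula is deleted if there is no such $\alpha_j$.

Thus $\Sigma[J]$ retains the cuts indexed by $J$. In particular, $\Sigma[\{j\}]$ is cut $j$ with a single weight, and a graph of cut $j$ means a graph of this base.

### 2.2 Possibilistic graphs

A graph $G$ is a directed acyclic graph on the variables, with a table of degrees $\Pi(v\mid u)\in[0,1]$ at each node. Here $v$ is a value of the node and $u$ is an instantiation of its parents. Tables are *normalized*: for every $u$, some $v$ has degree 1. The distribution $\pi_G(\omega)$ is the minimum, or the product, of the entries selected by $\omega$. We call $G$ a graph *of* $\Sigma$ when $\pi_G=\pi_\Sigma$.

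We allow compact tables. A *rule* consists of a value $v$, a partial instantiation $u_0$ of the parents, and a degree less than 1. It *applies* to $(v,u)$ if $u$ extends $u_0$. A table may be given by a list of rules, under any convention in which an entry is less than 1 exactly when some rule applies. This covers the triples of [2], decision trees, and local bases in clausal form.

The chain rule gives every base on $n$ variables a graph with at most $n-1$ parents per node and fewer than $2^n$ rules. Our lower bounds concern a weaker requirement than equality of distributions.

**Definition 2:** A graph $G$ *respects* $\Sigma$ if $\pi_\Sigma(\omega)>\pi_\Sigma(\omega')$ implies $\pi_G(\omega)>\pi_G(\omega')$.

If $G$ has additional, *hidden*, binary variables, these notions refer to its marginal on the variables of $\Sigma$, obtained by maximizing over the hidden ones. Graphs have no hidden variables unless we say so.

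### 2.3 Two elementary constructions

**Proposition 1:** A min-based graph of $\Sigma$ yields a min-based graph of each $\Sigma[J]$, with the same nodes and arcs. Hidden variables are allowed.

*Proof.* Round every entry up to the nearest element of $\{1-\alpha_j:j\in J\}\cup\{1\}$. This operation fixes 1, commutes with minimum and maximum, and sends $\pi_\Sigma$ to $\pi_{\Sigma[J]}$. ∎

The next statement is the encoding of [2, Section 3.1], read backwards.

**Proposition 2:** Order the variables of a clausal base, and attach each clause to its last variable. Suppose that for every variable and every assignment of its predecessors, some value satisfies all attached clauses. Then the base has a min-based graph in which the parents of a node are the other variables of its attached clauses.

*Proof.* Give each entry the minimum of $1-\alpha$ over the attached clauses $(\varphi,\alpha)$ that it falsifies. The hypothesis gives normalization, and the minimum over all nodes is $\pi_\Sigma$. ∎

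## 3 Cuts with one parent per node

**Proposition 3:** Suppose that $J_1\cup J_2=[L]$ and that $\Sigma[J_1]$ and $\Sigma[J_2]$ have min-based graphs with at most one parent per node. Then $\Sigma$ has a min-based graph with at most three parents per node.

*Proof.* Say that a tree on the variables *carries* a set of interpretations if the set is defined by constraints on single vertices and on edges. Extend the forests underlying the two graphs to spanning trees $T_1,T_2$. Each set $\{\pi_\Sigma\ge\theta\}$ is carried by one of them. We prove the conclusion for every normalized distribution $\pi$ with this property, by induction on the number $n$ of variables. The case $n=1$ is immediate.

For $n\ge2$, the degrees in the two trees sum to $4(n-1)$. Some variable $z$ therefore has total degree at most three. Its degree is at least one in each tree, hence at most two in each. Let $U$ be the union of its two neighbourhoods.

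Delete $z$ from each tree, joining its neighbours if it has two. Projecting out $z$ replaces the constraints involving $z$ by one constraint on its neighbours. The marginal $\pi'$ on the remaining variables therefore satisfies the induction hypothesis.

Write $\Pi(v,u)$ for the marginal of $\pi$ on $\{z\}\cup U$. For an interpretation $(v,\omega')$ with $u=\omega'|_U$, we claim that

$$\pi(v,\omega')=\min\bigl(\pi'(\omega'),\Pi(v,u)\bigr).$$

The inequality $\le$ is clear. Suppose the right side is at least $\theta$, and consider the tree constraints defining $\{\pi\ge\theta\}$. Those not involving $z$ hold because $\pi'(\omega')\ge\theta$. The others hold because $\Pi(v,u)\ge\theta$. This proves the claim.

Add $z$ to the graph of $\pi'$, with parent set $U$. Put $\Pi(v\mid u)=1$ if $\Pi(v,u)=\Pi(u)$, and $\Pi(v\mid u)=\Pi(v,u)$ otherwise. This table is normalized. Since $\Pi(v,u)=\min(\Pi(v\mid u),\Pi(u))$ and $\Pi(u)\ge\pi'(\omega')$, the new graph represents $\pi$. ∎

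**Example 1:** Give weight $\alpha_1$ to $a\to c$, $a\to d$, $b\to d$, and weight $\alpha_2$ to $a\to b$, $b\to c$, $c\to d$. Cut 1 is defined by the first three implications and cut 2 by the last three. Each triple forms a path, so each cut has a graph with one parent per node, by Proposition 2.

Each triple is also the cover relation of a partial order, whose upward closed sets are the models of the cut. Every pair of variables is a cover $x<y$ in one of the two orders, say that of cut $j$. Let $\omega$ make true exactly $x$ and the elements above $x$ other than $y$. Then $\omega\notin C_j$, but flipping either $x$ or $y$ gives a member of $C_j$.

Take any min-based graph of this base, a sink $z$, and another variable $z'$. Use the interpretation $\omega$ associated with this pair. Flipping $z$ gives a member of $C_j$, so the only entry selected by $\omega$ with degree at most $1-\alpha_j$ is that of $z$. Flipping $z'$ must change this entry, so $z'$ is a parent of $z$. Hence $z$ has three parents.

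## 4 Cuts with two parents per node

The following example shows how a cut can impose an order on the variables.

**Example 2:** Take a satisfiable condition $o=0$, where $o$ is the output of a circuit with binary gates. Introduce a variable for each gate, and add a new variable $x$ with the clause $\neg x\vee\neg o$. If $x$ comes after the circuit, two parents per node suffice. If $x$ comes first and is true, normalization obliges the tables to guide the circuit's variables to $o=0$ without ever reaching a dead end.

We first build a circuit for which this guidance is expensive in every order of its inputs and gates. We then arrange copies of it in a cycle, in such a way that each cut imposes at most one step of the cycle.

### 4.1 A system of parity checks

We identify a linear form over $\mathbb F_2$ with the set of inputs that it sums. Its *size* is the size of this set.

Take $r$ groups of $b=2^{13}k$ inputs, so there are $\nu=rb$ inputs in total. A *row* is a form containing one input from each group. For a set $I$ of rows, $\partial I$ denotes the set of inputs occurring in exactly one row of $I$.

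The estimates below are of a standard kind; see [6] for boundary expansion and [8] for the Fourier calculation.

**Proposition 4:** There are an even constant $r\ge4$ and a constant $\varepsilon>0$ such that, for all large $k$, some system of $m=\nu-k$ rows has the following properties.

(a) If $|I|\le16k$, then $|\partial I|\ge 3r|I|/4$.

(b) If $|I|\ge8k$, then the sum of the rows of $I$ has size greater than $\varepsilon\nu$.

*Proof.* Choose all entries of all rows independently and uniformly in their groups.

For (a), expose the $rt$ choices made by a set of $t\le16k$ rows. Each repeats an earlier choice with conditional probability at most $t/b\le2^{-9}$. The boundary has size at least $rt$ minus twice the number of repeats, so failure requires more than $rt/8$ repeats. For large $r$, the probability that some set of $t$ rows fails is at most

$$\Bigl(\frac{erb}{t}\Bigr)^t\,2^{rt}\Bigl(\frac tb\Bigr)^{rt/8}
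=\Bigl[256\,er\Bigl(\frac{256t}{b}\Bigr)^{r/8-1}\Bigr]^t\le4^{-t}.$$

Thus (a) fails with probability at most $1/3$.

For (b), Fourier inversion shows that a sum of $t$ random unit vectors of $\mathbb F_2^b$ equals a given vector with probability at most

$$2^{-b}\sum_{l=0}^b\binom bl\Bigl|1-\frac{2l}b\Bigr|^t\le2\Bigl(\frac{1+e^{-2t/b}}2\Bigr)^b .$$

The groups are independent. Let $H_2$ denote binary entropy, and treat separately the sets with $8k\le t\le\nu/\sqrt r$ and those with $t>\nu/\sqrt r$. The probability that a given form is a sum of at least $8k$ rows is at most

$$2^r\Bigl[2^{H_2(1/\sqrt r)}\,\frac{1+e^{-1/512}}2\Bigr]^\nu
+2^r\Bigl[2^{-1/(2^{13}r)}\bigl(1+e^{-2\sqrt r}\bigr)\Bigr]^\nu .$$

The second term uses the bound $2^{\nu-k}$ on the number of sets. For a large enough even $r$, both brackets are less than 1. The total is then at most $2^{r+1-\zeta\nu}$ for a constant $\zeta>0$.

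Choose $0<\varepsilon<1/2$ with $H_2(\varepsilon)<\zeta$. At most $2^{H_2(\varepsilon)\nu}$ forms have size at most $\varepsilon\nu$, so the probability that (b) fails tends to zero. ∎

By (a) and (b), the rows are linearly independent.

### 4.2 Blocks

A *block* is the following circuit, with one variable for each input and each gate. For every row $x_1+\dots+x_r$, written in group order, binary XOR gates compute the successive sums $x_1+\dots+x_l$ for $2\le l\le r$. Binary OR gates then compute the disjunction $o$ of the $m$ complete row sums.

Let $N=\Theta(k)$ be the number of variables of a block. All of them are 0 when all inputs are 0, and each is 1 for some choice of the inputs.

The *data variables* are the inputs and the partial sums with $l<r$. Each is a form of size less than $r$. Let $H$ be the set of assignments of the data variables arising from evaluations with $o=0$. It is a vector space of dimension $k$. Two forms agree on $H$ exactly when their sum is a sum of rows.

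A set $T$ of data variables *determines* a data variable $z$ if, on $H$, the variable $z$ is a sum of variables of $T$. If it does not, then for a uniform element of $H$, the value of $z$ is uniform and independent of the values of $T$.

The next proof uses the closure technique for expanders, as in [1].

**Proposition 5:** There is a constant $\delta>0$ with the following property for all large $k$. Fix any ordering of the data variables and any set $B$ of at most $\delta N$ of them. Then some data variable $z$ is determined by its predecessors, but is not determined by $B\cup T$ for any set $T$ of at most $\delta N$ predecessors.

*Proof.* Choose $\delta$ so that $1\le\delta N\le k$ and $r(2\delta N+1)\le\varepsilon\nu$ for large $k$. Call a data variable *free* if its predecessors do not determine it. There are exactly $k$ free variables. Let $Z_0$ be the set of inputs occurring in the forms of the free variables or of $B$. Then $|Z_0|\le2rk$.

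Take a largest set $R$ of rows such that

$$|R|\le16k\qquad\text{and}\qquad|\partial R\setminus Z_0|\le r|R|/2 .$$

The empty set qualifies, so $R$ exists. Property (a) gives $r|R|/4\le|Z_0|$, hence $|R|\le8k$. Let $Z$ consist of $Z_0$ and all inputs in rows of $R$. Then $|Z|\le10rk<\nu$.

Every nonempty set $I$ of at most $8k$ rows, disjoint from $R$, satisfies

$$|\partial I\setminus Z|>r|I|/2. \tag{1}$$

Indeed, $\partial(R\cup I)\setminus Z_0\subseteq(\partial R\setminus Z_0)\cup(\partial I\setminus Z)$, so otherwise $R\cup I$ would contradict the choice of $R$.

Call a data variable *covered* if it agrees on $H$ with a form of size at most $r$ contained in $Z$. Free variables and members of $B$ are covered.

*Claim.* Suppose a data variable $f$ agrees on $H$ with a form $g\subseteq Z$ of size at most $\varepsilon\nu-r$. Then $f$ is covered. If $f$ is an input, it belongs to $Z$.

To see this, write $f+g$ as a sum of rows. By (b), fewer than $8k$ rows occur. Let $I$ be the set of those outside $R$. Outside $Z$, the form $f$ coincides with the sum of the rows of $I$. If $I$ is empty, then $f\subseteq Z$ and the claim holds.

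Otherwise $\partial I\setminus Z\subseteq f$, and (1) gives $r>|f|>r|I|/2$. Hence $I$ consists of one row $\rho$, the variable $f$ is not an input, and $f$ shares more than $r/2$ inputs with $\rho$. The form $f+\rho$ has size less than $r$, is contained in $Z$, and agrees with $f$ on $H$. This proves the claim.

By the claim, inputs outside $Z$ are not covered. Let $z$ be the first uncovered data variable. It is not free. If $B\cup T$ determined $z$, with $T$ as in the statement, then $z$ would be a sum of at most $2\delta N$ covered variables. It would agree on $H$ with a form in $Z$ of size at most $2r\delta N\le\varepsilon\nu-r$. The claim would make $z$ covered, a contradiction. ∎

### 4.3 Constructing the base

Let $M=\{j_1<\dots<j_s\}\subseteq[L]$, with $s\ge2$. Take $s$ disjoint blocks, with outputs $o_1,\dots,o_s$. In block 1, choose an input $p$ from the first group and an input $q$ from the second. We use two kinds of constraints.

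*Guards.*

- For $i<s$, guard $i$ consists of the clauses $\neg x\vee\neg o_i$, for all inputs $x$ of block $i+1$.
- Guard $s$ consists of $\neg p\vee\neg o_s$ and $\neg q\vee\neg o_s$.

*Locks.*

- For $i\ge2$, lock $i$ consists of the clauses $\neg x$, for all inputs $x$ of block $i$.
- Lock 1 concerns the inputs of block 1 other than $p,q$. It makes those in groups 1 and $r$ equal to $p$, and the rest equal to $q$.

Since $r$ is even, lock 1 makes every complete row sum in block 1 vanish. It makes every data variable of that block equal to $p$, $q$ or $p+q$. In particular, none of these data variables becomes constant, which is what allows the cycle to close. For every $i$,

$$\text{the gates and lock } i \text{ entail } \neg o_i, \text{ and hence guard } i. \tag{2}$$

**Definition 3:** The base $\Sigma_M$ contains the clauses defining all gates, with weight $\alpha_1$. It contains guard $i$ with weight $\alpha_{j_i}$, and lock $i$ with weight $\alpha_{j_i+1}$. The lock is omitted if $j_i=L$.

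Let $\mathcal F$ be a downward closed family of subsets of $[L]$ that contains all singletons and does not contain $[L]$. Define $\Sigma_{\mathcal F}$ as the union of the bases $\Sigma_M$, on disjoint sets of variables, over all minimal sets $M\notin\mathcal F$.

This base has $n=N\sum_M|M|$ variables, so $n=\Theta(N)$ for fixed $L$. It has $O(n)$ clauses, each with at most three literals. The all-zero interpretation satisfies every clause.

### 4.4 Coarsenings with small graphs

**Proposition 6:** If $J\in\mathcal F$, then $\Sigma_{\mathcal F}[J]$ has a min-based graph with at most two parents per node.

*Proof.* It suffices to treat each component $\Sigma_M$. Since $M\not\subseteq J$, there is an index $i$ with $j_i\notin J$. In the coarsening, guard $i$ is either deleted or receives the same weight as lock $i$. In the latter case the gates have at least that weight, so (2) allows us to delete the guard without changing the distribution.

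Order the blocks as $i+1,\dots,s,1,\dots,i$. Within each block, put the inputs first and then the gates in evaluation order. Start block 1 with $p,q$. The output in every remaining guard now precedes the guarded inputs. We check the hypothesis of Proposition 2.

- A gate has two parents, and its correct value satisfies its attached clauses.
- An input of block 1 other than $p,q$ has at most one parent. Copying that parent satisfies its attached clauses.
- Every other input has at most one parent, namely the output of the preceding block. The value 0 satisfies its attached clauses. ∎

### 4.5 Coarsenings without small graphs

If all levels of some $M$ are retained, every ordering meets the difficulty of Example 2.

**Proposition 7:** Let $J\notin\mathcal F$, and order the variables of $\Sigma_{\mathcal F}$ arbitrarily. There are a level $j\in J$, a block with data variables $X$, a variable $y$ preceding all of $X$, and an assignment $\sigma$ of the variables outside $X$, such that:

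(i) $\sigma(y)=1$, and $(\sigma,x)\in C_j$ for every $x\in H$;

(ii) if $\omega\in C_j$ and $\omega(y)=1$, then $\omega|_X\in H$.

*Proof.* Choose a minimal set $M\notin\mathcal F$ contained in $J$. Among the data variables of block 1 and all variables of blocks $2,\dots,s$ of $\Sigma_M$, let $y$ be the first. In this component, cut $j_i$ consists of the gates, guards $1,\dots,i$, and locks $1,\dots,i-1$.

Suppose that $y$ lies in block $i+1$, where $1\le i<s$. Take $j=j_i$, and let $X$ be the data variables of block $i$. Let $\sigma$ give block $i+1$ an evaluation with $y=1$, and give 0 to all other variables outside $X$. For $x\in H$, all gates are correct in $(\sigma,x)$, the locked blocks are zero, and $o_1=\dots=o_i=0$. This proves (i). In any model of the cut, $y=1$ implies that some input of block $i+1$ is 1. Guard $i$ then gives $o_i=0$, proving (ii).

Suppose instead that $y$ is a data variable of block 1. Take $j=j_s$, and let $X$ be the data variables of block $s$. Under lock 1, $y$ equals $p$, $q$ or $p+q$. Let $\sigma$ give block 1 an evaluation satisfying this lock with $y=1$, and give 0 to all other variables outside $X$. For $x\in H$, the gates are correct, all outputs are zero, and locks $1,\dots,s-1$ hold. This proves (i). Every model of the cut satisfies lock 1, so $y=1$ implies $p\vee q$. Guard $s$ gives $o_s=0$, proving (ii). ∎

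Now let $G$ be a min-based or product-based graph respecting $\Sigma_{\mathcal F}[J]$, where $J\notin\mathcal F$. For the moment, allow hidden variables. Fix a topological order of $G$, and apply Proposition 7 to its restriction to the variables of the base.

Let $\theta$ be the least marginal degree that $G$ gives to a member of $C_j$. Since $j\in J$ and $G$ respects the base, $C_j$ is exactly the set of interpretations with marginal degree at least $\theta$. By (i), for each $x\in H$ we can choose hidden values $\eta(x)$ such that

$$\omega_x=(\sigma,x,\eta(x))\quad\text{satisfies}\quad\pi_G(\omega_x)\ge\theta .$$

Without hidden variables, $\eta(x)$ is empty.

**Proposition 8:** Let $z\in X$ be determined by its predecessors in $X$. For every $x\in H$, under the parent values given by $\omega_x$, the table of $z$ gives degree 1 to $x(z)$ and degree less than 1 to the opposite value.

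*Proof.* Suppose the opposite value has degree 1. Build $\omega'$ by following $\omega_x$ before $z$, taking the opposite value at $z$, and choosing a value of degree 1 at each later node. For both the minimum and the product,

$$\pi_G(\omega')\ge\pi_G(\omega_x)\ge\theta .$$

The visible part of $\omega'$ therefore belongs to $C_j$. Since $y$ precedes $z$, we have $\omega'(y)=1$, and (ii) gives $\omega'|_X\in H$. This element of $H$ agrees with $x$ on the predecessors of $z$ and differs from it at $z$, a contradiction. Normalization now gives degree 1 to $x(z)$. ∎

We can now state the main result. The constant $\delta$ is absolute, and $N$ ranges over the infinitely many block sizes constructed above.

**Proposition 9:** Let $\mathcal F$ be any downward closed family of subsets of $[L]$ containing all singletons and not containing $[L]$. For every $J\subseteq[L]$:

1. If $J\in\mathcal F$, then $\Sigma_{\mathcal F}[J]$ has a min-based graph with at most two parents per node.
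2. If $J\notin\mathcal F$, then every min-based or product-based graph without hidden variables that respects $\Sigma_{\mathcal F}[J]$ has a node with more than $\delta N$ parents and more than $2^{\delta N}$ rules.

*Proof.* Part 1 is Proposition 6. For part 2, take $z\in X$ from Proposition 5, with $B=\emptyset$. For a rule $e$ of $z$, let $H_e$ be the set of $x\in H$ such that $(\sigma,x)$ agrees with the partial parent instantiation of $e$.

Proposition 8 has two consequences. The sets $H_e$ cover $H$, because the wrong value of $z$ always has degree less than 1. Also, $z$ is constant on each $H_e$, because no rule applies to the correct value.

Consider a nonempty $H_e$, and let $T$ be the set of parents in $X$ mentioned by $e$. Then $H_e$ is a coset of $\{x\in H:x|_T=0\}$. Since $z$ is constant on it, $T$ determines $z$. Any basis of $T$, viewed as a set of linear forms on $H$, also determines $z$. By the choice of $z$, the rank of $T$ exceeds $\delta N$.

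Thus $z$ has more than $\delta N$ parents, and $|H_e|<2^{-\delta N}|H|$ for every rule $e$. More than $2^{\delta N}$ such sets are needed to cover $H$. ∎

By Proposition 1, the assumption of downward closure cannot be dropped. Taking for $\mathcal F$ all proper subsets of $[L]$ gives the following case.

**Corollary 1:** For every scale with $L\ge2$ levels and infinitely many $n$, there is a consistent base with $n$ variables and $O(n)$ clauses of at most three literals, with the following properties. After any one level is removed from the scale, it has a min-based graph with at most two parents per node. Every min-based or product-based graph on the same variables that respects the full base has a node with more than $\delta n/L$ parents and more than $2^{\delta n/L}$ rules.

For $L=2$, the two coarsenings are the two cuts. Proposition 3 shows that, for every $L$, the corollary becomes false if "two parents" is replaced by "one parent".

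## 5 Adding hidden variables

Hidden nodes give a graph more freedom, since they can hold an early copy of variables that must appear late. A linear number of them is needed to keep the tables bounded.

**Proposition 10:** Let $J\notin\mathcal F$. Suppose that a min-based or product-based graph respects $\Sigma_{\mathcal F}[J]$, has $h$ hidden binary variables, and has at most $D$ parents per node. Then

$$(h+1)(D+1)>\delta N .$$

*Proof.* Use the notation of Proposition 8. Some assignment $\eta$ equals $\eta(x)$ on a set $A\subseteq H$ with $|A|\ge2^{-h}|H|$. Fix $\sigma$ and $\eta$.

For $z\in X$, let $T_z$ be its set of parents in $X$. Let $f_z(x|_{T_z})$ be the value to which its table gives degree 1, choosing 0 in case of a tie. If $z$ is determined by its predecessors in $X$, Proposition 8 gives

$$x(z)=f_z(x|_{T_z})\qquad\text{for all }x\in A. \tag{3}$$

Assume that $(h+1)(D+1)\le\delta N$. For $t=1,\dots,h+1$, choose $z_t$ by applying Proposition 5 to

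$$B_t=\bigcup_{l<t}\bigl(T_{z_l}\cup\{z_l\}\bigr).$$

This is allowed because $|B_t|\le h(D+1)$. The variable $z_t$ satisfies (3). It is not determined by $B_t\cup T_{z_t}$, since $T_{z_t}$ consists of at most $D$ predecessors.

Let $x$ be uniform in $H$. The values on $B_t\cup T_{z_t}$ decide whether the equalities in (3) hold for $z_1,\dots,z_{t-1}$, and they fix the right side for $z_t$. Given these values, $x(z_t)$ is uniform. All $h+1$ equalities therefore hold with probability $2^{-h-1}$. But they hold throughout $A$, a contradiction. ∎

**Proposition 11:** The base $\Sigma_{\mathcal F}$, and each of its coarsenings, has a min-based graph with at most two parents per node and at most $n/2$ hidden variables.

*Proof.* Add a hidden block 0 to each component $\Sigma_M$, with gates of weight $\alpha_1$. Replace $o_s$ by $o_0$ in guard $s$. Move lock $s$, if present, to block 0. For each input $x$ of block $s$ and the corresponding input $x^0$ of block 0, add the clauses

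$$\neg x\vee x^0,\qquad x\vee\neg x^0\vee o_{s-1},$$

with weight $\alpha_{j_s}$.

In a cut $j<j_s$, block 0 is unrelated to the other blocks. In a cut $j\ge j_s$, lock $s-1$ gives $o_{s-1}=0$, so block $s$ is a copy of block 0. In both cases, projecting out block 0 gives the original cut. The marginal distribution is therefore unchanged.

Order the blocks as $0,1,\dots,s$. An input $x$ of block $s$ has parents $x^0$ and $o_{s-1}$, and the value $x^0\wedge\neg o_{s-1}$ satisfies its attached clauses. All other nodes are handled as in Proposition 6, so Proposition 2 applies. Each component has at least $2N$ visible variables and receives $N$ hidden ones. Proposition 1 gives the graphs of the coarsenings. ∎

## 6 Conclusion

The size of a possibilistic graph is not controlled by the sizes of the graphs of its cuts. Two nested cuts with two parents per node can already force size $2^{\Omega(n)}$. On these bases, no choice of numbering, conditioning operator or rule-based tables improves on the chain rule by more than a constant in the exponent. On longer scales, even small graphs for all proper coarsenings give no polynomial guarantee.

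The construction is probabilistic, and its constants have not been optimized. The bound on parents holds for any representation of the tables. The exponential size bound concerns lists of rules, and does not cover tables given by arbitrary circuits. For hidden variables, we have determined the order of growth when either $h$ or $D$ is bounded. The exact trade-off between these extremes remains open.
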